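\documentclass[11pt]{article}
\usepackage{geometry,amsmath,amssymb,amsthm,bm,hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}

\def\bbR{\mathbb{R}}
\def\bbP{\mathbb{P}}
\def\bbE{\mathbb{E}}
\def\yh{\hat{\bm{y}}}

\title{From Overconfidence to Uncertainty Sets: a Monotonicity Approach}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
When the $m$ parameters of a constraint are predicted by a machine learning model, robust optimization protects the constraint over a ball around the prediction. Existing distribution-free guarantees that apply to all problems charge the radius with the model's entire error, which is of order $\sqrt{m}$. We show that an optimal solution is exposed to essentially one part of this error: the decreasing isotonic regression of the residuals on the predictions, which we call the overconfidence. If the components are exchangeable, a slightly randomized radius equal to the norm of the overconfidence plus a logarithmic term protects the optimal solution of every problem whose constraint is concave in the parameters. A sorting problem shows that the overconfidence must be paid in full. When the residuals are bounded noise, the certified radius falls from order $\sqrt{m}$ to order $\sqrt{\log m}$. For independent components, we recover the dimension-free exponent of Ben-Tal and Nemirovski without assuming that the model is correct or calibrated. For i.i.d.\ components with bounded outcomes, any model admits a dimension-free radius after isotonic recalibration on a nearly linear number of items.
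\end{abstract}

\section{Introduction}

Many optimization problems are solved with predicted returns, durations or costs in place of the true ones. Formally, a model outputs a prediction $\yh \in \bbR^m$ of the parameters $\bm{y}$, and the modeler solves:
\begin{equation}\label{problem}
\min_{\bm{x} \in \mathcal{K}} F(\bm{x}) \quad \text{s.t.} \quad g(\bm{y},\bm{x}) \leq 0, \ \ \forall \bm{y} \in \mathcal{U}(\yh,\rho) = \left\{ \bm{y} \,\middle|\, \|\bm{y}-\yh\| \leq \rho \right\}.
\end{equation}
The question is how large the radius $\rho$ must be for the solution to satisfy the true constraint with high probability.

The classical answer is due to Ben-Tal and Nemirovski (2000) \cite{bn}, and was extended to concave $g$ by Bertsimas et al.\ (2021) \cite{bhp}. If the ball is centered at the true mean, and the components are independent and sub-Gaussian with unit variance proxy, then the probability of violation is at most $e^{-\rho^2/2}$. The radius depends neither on the problem nor on $m$, although a ball that contains $\bm{y}$ needs a radius of order $\sqrt{m}$.

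This advantage is lost in the known guarantees for learned centers. Hong et al.\ (2021) \cite{hhl}, Johnstone and Cox (2021) \cite{jc} and Sun et al.\ (2023) \cite{sun} calibrate a set that contains $\bm{y}$. Bertsimas and Boucher (2025) \cite{bb}, whose work is our starting point, build the set from the model's loss function and seek an analogue of the classical bound. The bound they state for conditionally independent components involves $\rho^2 - L$ in place of $\rho^2$, where $L$ is the expected total squared error. It therefore still calls for a radius of order $\sqrt{m}$. The difficulty is that a validation loss does not separate noise from bias, and a decision could be aligned with the bias.

Another approach is to calibrate on the problem at hand. Stratigakos et al.\ (2026) \cite{strat} tune the radius against the violations of the robust solution, and Bao et al.\ (2026) \cite{bao} calibrate the inclusion of the robust feasible set in the true one. These methods can be much less conservative. However, the calibration involves optimizing over the decisions for each validation point, and must be repeated when the constraint changes.

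Finally, Smith and Winkler (2006) \cite{sw} show that Bayesian shrinkage removes the optimizer's curse in expectation, given a correct prior. Rossellini et al.\ (2025) \cite{ross} and Gopalan et al.\ (2025) \cite{gop} show that calibration becomes testable when decisions are monotone in a scalar forecast. Monotonicity is also central to our work. We need, however, a tail bound for a decision that couples all $m$ predictions through an arbitrary feasible set.

\subsection{Contributions}

We identify the part of the loss that the radius has to cover. Specifically:
\begin{enumerate}
\item We extend Hoeffding's inequality to weights chosen by an optimizer. The optimizer may be able to recover every summand from the predictions (Theorem \ref{thm:hoeffding}).
\item For exchangeable components, we compute from validation data a single radius that is valid for every problem (\ref{problem}) with $g$ concave in $\bm{y}$. No independence, tail condition or property of the model is assumed (Theorem \ref{thm:general}). For every list of items, the resulting Euclidean radius is optimal up to an additive logarithmic term (Proposition \ref{prop:sorting}).
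\item For independent components, we recover the classical exponent, with the radius shifted by the overconfidence rather than by the loss (Theorem \ref{thm:independent}). In the bounded i.i.d.\ case, recalibration on $N$ items reduces this shift to $\sqrt{m/N}$, up to logarithms, for any model (Theorem \ref{thm:recalibration}).
\item Our guarantees use the optimality of the decision and a random perturbation of the radius. We show that without either one, a radius of order $\sqrt{m}$ can be necessary.
\end{enumerate}

Section \ref{sec:motivation} defines overconfidence and the property of optimal solutions that we use. Section \ref{sec:guarantees} proves the guarantees, and Section \ref{sec:limits} gives examples that show their limits.

\subsection{Notations and Definitions}

Vectors are in bold, $[m]=\{1,\dots,m\}$ and $t_+=\max(t,0)$. The residual is $\bm{r}=\bm{y}-\yh$, and we call the pair $(\hat y_j,r_j)$ an \emph{item}. The norm in (\ref{problem}) is any permutation-invariant norm, scaled so that $\|\cdot\|\leq\|\cdot\|_2$. The squared error loss corresponds to $\|\cdot\|_2$, and the absolute error loss to $\|\cdot\|_1/\sqrt{m}$.

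A \emph{problem} is an instance of (\ref{problem}) in which $g(\cdot,\bm{x}):\bbR^m\to\bbR$ is concave for every $\bm{x}$. The set $\mathcal{K}$, the objective $F$ and the dependence of $g$ on $\bm{x}$ are arbitrary, so integer problems are allowed. Uncertain objectives are covered by their epigraph form. Ties are broken by a fixed rule: there is a total order $\prec$ on $\mathcal{K}$, refining the order given by $F$, and the solution $\bm{x}^\star(\yh,\rho)$ is the first robustly feasible decision. We assume that $g$ and $\bm{x}^\star$ are Borel. The \emph{violation event} is:
\[
V=\left\{\bm{x}^\star(\yh,\rho)\text{ exists and } g\left(\bm{y},\bm{x}^\star(\yh,\rho)\right)>0\right\}.
\]
The radius $\rho$ is drawn uniformly from an interval $[\rho_0,\rho_0+s]$, independently of the new observation. The problem and the trained model are fixed before the radius and the new observation are drawn.

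We also fix a partition of $[m]$ into \emph{groups}. The components are \emph{exchangeable} if the law of $(\hat y_j,r_j)_{j\in[m]}$ is invariant under permutations within groups. The main case is a single group, with one model applied to $m$ assets, jobs or customers from a common population. These may share covariates and unobserved shocks. If all groups are singletons, nothing is assumed.

\section{Motivation with Overconfidence}\label{sec:motivation}

In this section, we split the residual into two parts. We show that an optimizer can be fully exposed to the first, and derive the property that protects it from the second.

\subsection{Splitting the Loss}

Let $\mathcal{M}(\yh)$ be the cone of vectors $\bm{w}$ such that $w_i\geq w_j$ whenever $i$ and $j$ are in the same group and $\hat y_i\leq\hat y_j$. Its polar cone is:
\[
\mathcal{D}(\yh)=\Big\{\bm{a} \;\Big|\; \sum_{j\in I}a_j=0 \text{ and } \sum_{j\in I:\,\hat y_j\leq t}a_j\leq0, \text{ for all groups } I \text{ and all } t\in\bbR\Big\}.
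\]
We define the \emph{overconfidence} $\bm{e}$ as the Euclidean projection of $\bm{r}$ on $\mathcal{M}(\yh)$. It measures the tendency of high predictions to be too high and of low predictions to be too low, together with any common offset. It is an isotonic regression, so its entries are averages of entries of $\bm{r}$ \cite{rwd}. By Moreau's decomposition:
\[
\bm{r}-\bm{e}\in\mathcal{D}(\yh),\qquad \bm{r}^\top\bm{e}=\|\bm{e}\|_2^2,\qquad \|\bm{e}\|_2=\min_{\bm{a}\in\mathcal{D}(\yh)}\|\bm{r}-\bm{a}\|_2 .
\]

The overconfidence can be a very small part of the loss. Consider one group, and residuals that are i.i.d., centered, of variance $\sigma^2$ and independent of $\yh$. Corollary 3.3 of Soloff et al.\ (2018) \cite{sgp} gives:
\begin{equation}\label{harmonic}
\bbE\|\bm{e}\|_2^2\leq\sigma^2\sum_{k=1}^m\frac1k, \qquad\text{whereas}\qquad \bbE\|\bm{r}\|_2^2=\sigma^2m.
\end{equation}
Their result is an equality for distinct predictions, and ties only shrink $\mathcal{M}(\yh)$. Moreover, adding a bias from $\mathcal{D}(\yh)$ to the residuals never increases $\|\bm{e}\|_2$, however large that bias is.

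The next proposition shows that no radius valid for all problems can avoid paying for $\bm{e}$.

\begin{proposition}\label{prop:sorting}
Use the Euclidean norm. Fix any list of $m$ items, and place them uniformly at random within their groups. There is a problem whose solution is violated with probability one whenever $\rho<\|\bm{e}\|_2$.
\end{proposition}

\begin{proof}
Minimize $t$ subject to $\bm{y}^\top\bm{x}\leq t$, where $\bm{x}$ ranges over the within-group rearrangements of $\bm{e}$. This set does not depend on the placement. The robust cost of $\bm{x}$ is $\yh^\top\bm{x}+\rho\|\bm{e}\|_2$. By the rearrangement inequality, the optimal $\bm{x}$ is ordered oppositely to $\yh$ in each group. Since $\bm{e}$ is so ordered and is constant on ties, $\bm{x}=\bm{e}$. Hence $\bm{y}^\top\bm{x}-t=\bm{r}^\top\bm{e}-\rho\|\bm{e}\|_2=\|\bm{e}\|_2(\|\bm{e}\|_2-\rho)>0$.
\end{proof}

\subsection{Taking Optimality into Account}

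Our main result will show that no problem is much more exposed than this sorting problem. The reason is that an optimal solution cannot react arbitrarily to the predictions.

\begin{proposition}\label{prop:monotone}
For every problem, there are a set $\mathcal{E}$ of pairs $(\yh,\rho)$ and a map $\bm{v}:\mathcal{E}\to\bbR^m$ such that:
\begin{enumerate}
\item[(a)] $|\bm{v}^\top\bm{z}|\leq\|\bm{z}\|$ for all $\bm{z}$, and in particular $\|\bm{v}\|_2\leq1$.
\item[(b)] On the event $V$, we have $(\yh,\rho)\in\mathcal{E}$ and $-\bm{v}^\top\bm{r}\geq\rho$.
\item[(c)] For any two points $(\yh,\rho)$ and $(\yh',\rho')$ of $\mathcal{E}$, with images $\bm{v}$ and $\bm{v}'$:
\begin{equation}\label{quasi}
\bm{v}^\top(\yh-\yh')\geq\rho-\rho' \qquad\text{or}\qquad \bm{v}'^\top(\yh'-\yh)\geq\rho'-\rho .
\end{equation}
\end{enumerate}
\end{proposition}

We call a map satisfying (\ref{quasi}) \emph{quasi-monotone}, since (\ref{quasi}) is the usual quasi-monotonicity of $(\yh,\rho)\mapsto(\bm{v},-1)$.

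\begin{proof}
The set $A_{\bm{x}}=\{\bm{y}\mid g(\bm{y},\bm{x})>0\}$ is open and convex. When it is nonempty, the distance $d_{\bm{x}}$ to $A_{\bm{x}}$ in the norm $\|\cdot\|$ is convex and $1$-Lipschitz. We have $d_{\bm{x}}(\yh)\geq\rho$ if $\bm{x}$ is robustly feasible, and $d_{\bm{x}}(\yh)\leq\rho$ if it is not.

Let $\mathcal{E}$ be the set where $\bm{x}=\bm{x}^\star(\yh,\rho)$ exists and $A_{\bm{x}}\neq\emptyset$. Let $\bm{v}$ be the subgradient of $d_{\bm{x}}$ at $\yh$ with least Euclidean norm, which is a Borel choice. The Lipschitz property gives (a). On $V$, we have $0=d_{\bm{x}}(\bm{y})\geq d_{\bm{x}}(\yh)+\bm{v}^\top\bm{r}\geq\rho+\bm{v}^\top\bm{r}$, which gives (b).

For (c), let $\bm{x}$ and $\bm{x}'$ be the two solutions. If $\bm{x}\prec\bm{x}'$, then $\bm{x}$ is infeasible at $(\yh',\rho')$, so:
\[
\bm{v}^\top(\yh-\yh')\geq d_{\bm{x}}(\yh)-d_{\bm{x}}(\yh')\geq\rho-\rho'.
\]
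The case $\bm{x}'\prec\bm{x}$ is symmetric. If $\bm{x}=\bm{x}'$, the left-hand sides in (\ref{quasi}) sum to $(\bm{v}-\bm{v}')^\top(\yh-\yh')\geq0$ and the right-hand sides sum to zero, so one of the two inequalities holds.
\end{proof}

\section{Deriving Probabilistic Guarantees}\label{sec:guarantees}

The classical proof applies Hoeffding's inequality to $\bm{v}^\top\bm{r}$ with $\bm{v}$ fixed. Barber (2024) \cite{barber} gives versions for exchangeable summands, also with fixed weights. Here $\bm{v}$ depends on $\yh$, and $\bm{r}$ may be a deterministic function of $\yh$, so conditioning on $\yh$ does not help. We first prove an inequality for this situation, and then reduce the exchangeable and the independent cases to it.

\subsection{A Hoeffding Inequality for Optimized Weights}

\begin{theorem}\label{thm:hoeffding}
Let $(p_k,q_k)$, $k\in[l]$, be independent pairs. Suppose that the $k$th pair takes two values $(p_k^-,q_k^-)$ and $(p_k^+,q_k^+)$, with probabilities $\pi_k^-,\pi_k^+>0$, and that:
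\[
0\leq p_k^+-p_k^-\leq R,\qquad 0<q_k^+-q_k^-\leq2\sigma,\qquad \bbE[q_k]=0 .
\]
Let $\rho$ be independent of the pairs and uniform on $[\rho_0,\rho_0+s]$, with $s>0$. Let $\bm{u}(\bm{p},\rho)$ be a Borel quasi-monotone map on a Borel set $\mathcal{E}$, with $\|\bm{u}\|_2^2\leq B$. Then, for all $\lambda>0$:
\begin{equation}\label{mgf}
\bbE\left[\bm{1}_{\mathcal{E}}\exp\left(-\lambda\bm{u}^\top\bm{q}\right)\right]\leq2\left(1+\frac{\lambda\sigma RB}{s}\right)\exp\left(\frac{\lambda^2\sigma^2B}{2}\right).
\end{equation}
\end{theorem}

The exponent is the one Hoeffding's lemma gives for fixed weights. The idea is to write each term of the expectation, suitably normalized, as the probability of an orthant with apex $\bm{u}$. If $\bm{u}$ were a monotone function of $\bm{p}$ alone, these orthants would be disjoint and the prefactor would be $1$. This is a discrete counterpart of the change of variables by monotone shifts of a Gaussian measure \cite{uz}, and is related to the partition theorem of Samelson et al.\ (1958) \cite{stw}. Under the weaker condition (\ref{quasi}), disjointness is restored by translating the radius.

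\begin{proof}
\textbf{Orthants.} Let $M_k(t)=\bbE[e^{-\lambda tq_k}]$ and $G_k(t)=\pi_k^+e^{-\lambda tq_k^+}/M_k(t)$. The function $G_k$ decreases from $1$ to $0$, and:
\begin{equation}\label{density}
-G_k'=\lambda(q_k^+-q_k^-)\,G_k(1-G_k)\leq2\lambda\sigma\min(G_k,1-G_k).
\end{equation}
Let $\bm{z}$ be an auxiliary vector with independent components and $\bbP(z_k>t)=G_k(t)$.

For $\omega\in\{-,+\}^l$, let $(\bm{p}^\omega,\bm{q}^\omega)$ be the corresponding outcome and $\pi(\omega)$ its probability. Let $E_\omega$ be the set of $\rho\in[\rho_0,\rho_0+s]$ with $(\bm{p}^\omega,\rho)\in\mathcal{E}$. For $\rho\in E_\omega$ and $\bm{u}=\bm{u}(\bm{p}^\omega,\rho)$, define:
\[
Q(\omega,\rho)=\left\{\bm{z}\,\middle|\,\omega_k(z_k-u_k)>0,\ \forall k\in[l]\right\}.
\]
Hoeffding's lemma gives $M_k(t)\leq e^{\lambda^2\sigma^2t^2/2}$, so:
\begin{equation}\label{orthant}
\bbP\left(\bm{z}\in Q(\omega,\rho)\right)=\frac{\pi(\omega)e^{-\lambda\bm{u}^\top\bm{q}^\omega}}{\prod_kM_k(u_k)}\geq\pi(\omega)\,e^{-\lambda\bm{u}^\top\bm{q}^\omega}e^{-\lambda^2\sigma^2B/2}.
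\end{equation}

\textbf{Disjointness.} Define the translation:
\[
\tau_\omega(\bm{z})=\max_{\omega'}\bm{z}^\top\bm{p}^{\omega'}-\bm{z}^\top\bm{p}^\omega=\sum_k(p_k^+-p_k^-)(-\omega_kz_k)_+\geq0 .
\]
We claim that for each fixed $\bm{z}$, the sets
\begin{equation}\label{translates}
\left\{\rho+\tau_\omega(\bm{z})\,\middle|\,\rho\in E_\omega,\ \bm{z}\in Q(\omega,\rho)\right\}\subset[\rho_0,\infty),\qquad\omega\in\{-,+\}^l,
\end{equation}
are pairwise disjoint. Suppose that $(\omega,\rho)$ and $(\omega',\rho')$, with $\omega\neq\omega'$, give the same point. Write $\bm{p},\bm{u}$ and $\bm{p}',\bm{u}'$ for the associated vectors. Then $\rho-\rho'=\bm{z}^\top(\bm{p}-\bm{p}')$.

If $\bm{p}=\bm{p}'$, then $\rho=\rho'$ and $\bm{u}=\bm{u}'$. This puts $\bm{z}$ in two distinct open orthants with the same apex, which is impossible. If $\bm{p}\neq\bm{p}'$, each nonzero $p_k-p_k'$ has sign $\omega_k$, and so does $z_k-u_k$. Therefore $\bm{u}^\top(\bm{p}-\bm{p}')<\bm{z}^\top(\bm{p}-\bm{p}')=\rho-\rho'$. Symmetrically, $\bm{u}'^\top(\bm{p}'-\bm{p})<\rho'-\rho$. This contradicts quasi-monotonicity and proves the claim.

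\textbf{Size of the translation.} Condition on $\bm{z}\in Q(\omega,\rho)$, and consider $k$ with $\omega_k=+$. If $u_k\geq0$, then $(-z_k)_+=0$. Otherwise, (\ref{density}) bounds the density of $z_k$ on $[u_k,0]$ by $2\lambda\sigma G_k(u_k)$, so:
\[
\bbE\left[(-z_k)_+\,\middle|\,z_k>u_k\right]\leq2\lambda\sigma\int_{u_k}^0|t|\,dt=\lambda\sigma u_k^2 .
\]
The case $\omega_k=-$ is the same with $1-G_k$. Hence $\bbE[\tau_\omega(\bm{z})\mid\bm{z}\in Q(\omega,\rho)]\leq\lambda\sigma RB$.

\textbf{Summation.} Let $T=s+\lambda\sigma RB$ and $w(t)=(\rho_0+2T-t)_+$, which is convex and nonincreasing. By Jensen's inequality, the conditional mean of $w(\rho+\tau_\omega(\bm{z}))$ given $\bm{z}\in Q(\omega,\rho)$ is at least $w(\rho_0+T)=T$. Fubini's theorem and the disjointness of the sets (\ref{translates}) then yield:
\begin{align*}
T\sum_\omega\int_{E_\omega}\bbP\left(\bm{z}\in Q(\omega,\rho)\right)d\rho
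&\leq\bbE\left[\sum_\omega\int_{E_\omega}\bm{1}\left(\bm{z}\in Q(\omega,\rho)\right)w\left(\rho+\tau_\omega(\bm{z})\right)d\rho\right]\\
&\leq\int_{\rho_0}^\infty w(t)\,dt=2T^2 .
\end{align*}
Dividing by $sT$ and using (\ref{orthant}) gives (\ref{mgf}).
\end{proof}

\subsection{General Guarantees}

Fix $s>0$ and $\beta\in(0,1)$. For an observation $(\yh,\bm{y})$, let $R$ be the largest difference between two predictions in the same group. Let $\kappa$ be the smallest positive number such that $2(1+\kappa R/s)e^{-\kappa^2/4}\leq\beta$, so that $\kappa^2=O\left(\log\left(2(1+R/s)/\beta\right)\right)$. The \emph{score} of the observation is the value of the convex program:
\begin{equation}\label{score}
Z=\min_{\bm{a}\in\mathcal{D}(\yh)}\ \|\bm{r}-\bm{a}\|+\kappa\|\bm{a}\|_\infty .
\end{equation}

\begin{theorem}\label{thm:general}
Suppose that the components are exchangeable. Then, for every $\rho_0\geq0$ and every problem:
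\begin{equation}\label{general1}
\bbP\left(V\cap\{Z\leq\rho_0\}\right)\leq\beta .
\end{equation}
In particular, take $N$ validation observations that are i.i.d.\ copies of the new one, and let $\rho_0=Z_{(i)}$ be the $i$th smallest of their scores. Then, even if the problem is chosen after seeing the validation set:
\begin{equation}\label{general2}
\bbP(V)\leq1-\frac{i}{N+1}+\beta ,
\end{equation}
where the probability is over the validation set, the radius and the new observation.
\end{theorem}

In practice, the modeler follows the calibration of Bertsimas and Boucher (2025) \cite{bb} with the score (\ref{score}) in place of the loss, and adds one uniform random number to the radius. The center and shape of the set are unchanged, and so is the form of the robust counterpart. Taking $\bm{a}=\bm{0}$ and $\bm{a}=\bm{r}-\bm{e}$ in (\ref{score}) shows that:
\begin{equation}\label{scorebound}
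Z\leq\min\left(\|\bm{r}\|,\ \|\bm{e}\|+2\kappa\|\bm{r}\|_\infty\right).
\end{equation}
This has three consequences.
\begin{enumerate}
\item The value $Z_{(i)}$ never exceeds the coverage radius of the same rank.
\item Take any list of items placed at random, and the Euclidean norm. Every problem is protected at level $\beta$ with $\rho_0=\|\bm{e}\|_2+2\kappa\|\bm{r}\|_\infty$. By Proposition \ref{prop:sorting}, some problem fails surely at any radius below $\|\bm{e}\|_2$.
\item For bounded noise as in (\ref{harmonic}), bounded predictions and a fixed violation level, the radius is $O(\sqrt{\log m})$. For example, let the residuals be independent signs, with $R\leq10$, $s=1$ and $\beta=0.05$, so that $\kappa\leq5.6$. Then (\ref{harmonic}), (\ref{general1}), (\ref{scorebound}) and Markov's inequality give $\bbP(V)\leq0.1$ with a radius below $27$ for $m=10^4$, and below $30$ for $m=10^6$. Coverage requires $100$ and $1000$.
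\end{enumerate}

\begin{proof}
\textbf{Reduction to a fixed list.} An independent uniform permutation within groups changes neither the law of the observation nor the values of $R$ and $Z$. By conditioning on the unpermuted observation, we may assume that $m$ fixed items are placed uniformly at random within their groups, and that $Z\leq\rho_0$.

Attach to each item its entry of a minimizer $\bm{a}$ of (\ref{score}), and let $\sigma=\|\bm{a}\|_\infty$. If $\sigma=0$, then $\bm{y}\in\mathcal{U}(\yh,\rho)$ and there is no violation. Otherwise, parts (a) and (b) of Proposition \ref{prop:monotone} show that on $V$:
\begin{equation}\label{exposure}
-\bm{v}^\top\bm{a}\geq\rho-\|\bm{r}-\bm{a}\|\geq\kappa\sigma .
\end{equation}

\textbf{Pairing the items.} In each group, number the items by increasing prediction, breaking ties by increasing $a$. Let $S_n$ be the sum of $a/\sigma$ over the first $n$ items. The sequence $(S_n)$ starts and ends at $0$, and its steps lie in $[-1,1]$. Since $\bm{a}\in\mathcal{D}(\yh)$, it is nonpositive at both ends of each block of ties. It is convex along each such block, so it is nonpositive everywhere.

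Let $\theta$ be uniform on $[0,1)$ and independent of everything else. Give the $n$th item the label:
\[
\lfloor S_n+\theta\rfloor-\lfloor S_{n-1}+\theta\rfloor\in\{-1,0,1\}.
\]
Let $\bm{\zeta}$ be the vector of labels after placement. The mean of $\sigma\bm{\zeta}$ over $\theta$ is $\bm{a}$. As $\bm{v}$ does not depend on $\theta$, Jensen's inequality gives:
\begin{equation}\label{rounding}
\bbE\left[\bm{1}_{\mathcal{E}}e^{-\lambda\bm{v}^\top\bm{a}}\right]\leq\bbE\left[\bm{1}_{\mathcal{E}}e^{-\lambda\sigma\bm{v}^\top\bm{\zeta}}\right].
\end{equation}
The integer path $\lfloor S_n+\theta\rfloor$ is nonpositive, and starts and ends at $0$. We can thus match the nonzero labels like parentheses, each $-1$ with a later $+1$ of the same group. In every pair, the prediction of the item labeled $+1$ is at least that of its partner.

\textbf{Applying Theorem \ref{thm:hoeffding}.} Condition on $\theta$, on the positions of the items labeled $0$, and on the set of two positions $j_k<j_k'$ occupied by each pair $k$. Let $\xi_k=1$ if the item labeled $+1$ is in position $j_k$, and $\xi_k=-1$ otherwise. The $\xi_k$ are independent fair signs. Let $2\delta_k\in[0,R]$ be the gap between the two predictions of pair $k$, and set:
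\[
p_k=\delta_k\xi_k,\qquad q_k=\sigma\xi_k,\qquad u_k=v_{j_k}-v_{j_k'} .
\]
The predictions in positions $j_k$ and $j_k'$ equal their fixed midpoint plus and minus $p_k$. Hence $\yh$ is a function of $\bm{p}$, and $\bm{v}^\top(\yh-\yh')=\bm{u}^\top(\bm{p}-\bm{p}')$. By Proposition \ref{prop:monotone}(c), $\bm{u}$ is a quasi-monotone function of $(\bm{p},\rho)$. Also, $\|\bm{u}\|_2^2\leq2$ and $\bm{u}^\top\bm{q}=\sigma\bm{v}^\top\bm{\zeta}$.

Theorem \ref{thm:hoeffding} with $B=2$ therefore bounds (\ref{rounding}) by $2(1+2\lambda\sigma R/s)e^{\lambda^2\sigma^2}$. With $\lambda=\kappa/(2\sigma)$, Markov's inequality and (\ref{exposure}) give $\bbP(V)\leq2(1+\kappa R/s)e^{-\kappa^2/4}\leq\beta$. This proves (\ref{general1}).

\textbf{Validation.} Applying (\ref{general1}) conditionally on the validation set gives $\bbP(V)\leq\bbP(Z>Z_{(i)})+\beta$. We conclude with the usual rank argument \cite{vgs}. At most $N+1-i$ of the $N+1$ scores can strictly exceed $i$ others, so by symmetry $\bbP(Z>Z_{(i)})\leq1-i/(N+1)$.
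\end{proof}

The theorem also accommodates predicted standard deviations $\hat\sigma_j$, provided the triples $(\hat y_j,\hat\sigma_j,y_j)$ are exchangeable. One rounds the $\hat\sigma_j$ to a few levels, uses the levels as groups, and divides each coordinate by its level. Inequality (\ref{general1}) then holds conditionally on the vector of levels, and (\ref{general2}) follows as before.

\subsection{Guarantees Tailored for Independent Components}

When each component is predicted from its own independent covariates, we can drop exchangeability and obtain the classical exponent. We use the population version of the overconfidence. Let $\bar e_j$ minimize $\bbE[(r_j-\phi(\hat y_j))^2]$ over nonincreasing functions $\phi$, and let $\bar{\bm{e}}=(\bar e_j(\hat y_j))_{j\in[m]}$.

\begin{theorem}\label{thm:independent}
Suppose that $\bm{r}=\bm{b}+\bm{\varepsilon}$, where:
\begin{enumerate}
\item[(i)] The pairs $(\hat y_j,b_j)$ are independent. For each $j$, $\hat y_j$ lies in an interval of length $R$, and either $b_j$ or $\hat y_j+b_j$ lies in an interval of length $2\sigma_b$.
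\item[(ii)] $\bbE[\exp(\bm{z}^\top\bm{\varepsilon})\mid\yh,\bm{b}]\leq\exp(\sigma_\varepsilon^2\|\bm{z}\|_2^2/2)$ for all $\bm{z}\in\bbR^m$.
\end{enumerate}
Let $\sigma^2=\sigma_b^2+\sigma_\varepsilon^2>0$. For any $t\geq0$ and $\kappa,s>0$, set $\rho_0=t+\kappa\sigma$. Then, for every problem:
\begin{equation}\label{independent}
\bbP(V)\leq\bbP\left(\|\bar{\bm{e}}\|>t\right)+2\left(1+\frac{\kappa R}{s}\right)e^{-\kappa^2/2}.
\end{equation}
\end{theorem}

One may take $\bm{b}$ to be the bias of the model and $\bm{\varepsilon}$ the noise, or $\bm{b}=\bm{r}$ when outcomes are bounded. Notice that $\bar e_j=0$ exactly when $\bbE[r_j]=0$ and $\bbE[r_j\bm{1}(\hat y_j\leq c)]\leq0$ for all $c$. This is the positive expectation dependence of Wright (1987) \cite{wright} for a centered variable. In that case (\ref{independent}) holds with $t=0$ and does not involve $m$, even if the bias has norm of order $\sqrt{m}$.

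The proof uses an ordered variant of the classical decomposition of a centered law into two-point laws (see Pinelis (2009) \cite{pinelis}).

\begin{proof}
\textbf{Decomposing one component.} We fix $j$ and omit it. By (ii), $\bm{\varepsilon}$ is conditionally centered, so $\bar e$ also minimizes $\bbE[(b-\phi(\hat y))^2]$. A minimizer with values between $\inf b$ and $\sup b$ exists, by truncation and Helly's selection theorem. Let $a=b-\bar e(\hat y)$. Perturbing $\bar e$ by a constant, by a decreasing step and by a multiple of itself gives:
\begin{equation}\label{foc}
\bbE[a]=0,\qquad\bbE[a\bm{1}(\hat y\leq c)]\leq0\ \ \forall c,\qquad\bbE[a\,\bar e(\hat y)]=0 .
\end{equation}
Let $P$ be the law of $(\hat y,b)$ and $\mu=\bbE[a_+]$. If $\mu>0$, then $P^+=a_+P/\mu$ and $P^-=(-a)_+P/\mu$ are probability measures. By (\ref{foc}), $\hat y$ is stochastically larger under $P^+$ than under $P^-$. They therefore admit a coupling $\Gamma$ with $\hat y^-\leq\hat y^+$. Under $\Gamma$, the variable $\bar e(\hat y^+)-\bar e(\hat y^-)$ is nonpositive and has mean $\bbE[a\,\bar e(\hat y)]/\mu=0$, so it vanishes. Furthermore:
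\[
P=\bm{1}(a=0)\,P+\mu\int\left(\frac{\delta_{(\hat y^+,b^+)}}{a^+}+\frac{\delta_{(\hat y^-,b^-)}}{|a^-|}\right)d\Gamma ,
\]
where $a^-<0<a^+$ are the values of $a$ at the two points.

Thus $P$ is a mixture of point masses with $a=0$, and of two-point laws under which $a$ is centered and $\bar e(\hat y)$ is constant. This is trivially true if $\mu=0$. In particular:
\begin{equation}\label{levels}
\bbE\left[b\mid\bar e(\hat y)\right]=\bar e(\hat y).
\end{equation}
In each two-point law, $0\leq\hat y^+-\hat y^-\leq R$ and
\[
0<a^+-a^-=b^+-b^-\leq(\hat y^++b^+)-(\hat y^-+b^-).
\]
So $a^+-a^-\leq2\sigma_b$ under either alternative in (i).

\textbf{Combining the components.} By independence, the law of $(\yh,\bm{b})$ is a mixture of products of such laws. For each product, we apply Theorem \ref{thm:hoeffding} to the two-point coordinates, with $p_j=\hat y_j$, $q_j=a_j$, $u_j=v_j$ and $B=1$. Since $\bm{v}$ is a function of $(\yh,\rho)$, we can first integrate $\bm{\varepsilon}$ using (ii). We obtain:
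\[
\bbE\left[\bm{1}_{\mathcal{E}}e^{-\lambda\bm{v}^\top(\bm{a}+\bm{\varepsilon})}\right]\leq e^{\lambda^2\sigma_\varepsilon^2/2}\,\bbE\left[\bm{1}_{\mathcal{E}}e^{-\lambda\bm{v}^\top\bm{a}}\right]\leq2\left(1+\frac{\lambda\sigma R}{s}\right)e^{\lambda^2\sigma^2/2}.
\]
On $V\cap\{\|\bar{\bm{e}}\|\leq t\}$, Proposition \ref{prop:monotone} gives $-\bm{v}^\top(\bm{a}+\bm{\varepsilon})\geq\rho-t\geq\kappa\sigma$. Markov's inequality with $\lambda=\kappa/\sigma$ yields (\ref{independent}).
\end{proof}

\subsection{Removing Overconfidence by Recalibration}

It remains to make $\bar{\bm{e}}$ small. We show that standard isotonic recalibration (Zadrozny and Elkan (2002) \cite{ze}) does so at a nearly parametric rate.

\begin{theorem}\label{thm:recalibration}
Let $(\bm{X}_j,y_j)$ be i.i.d.\ with $y_j\in[0,1]$, and let $f$ be any fixed model with values in $[0,1]$. Let $h:[0,1]\to[0,1]$ be a nondecreasing function minimizing the squared error of $h\circ f$ on $N\geq2$ further i.i.d.\ labeled items, and let $\hat y_j=h(f(\bm{X}_j))$. For $\delta\in(0,1)$, set $\gamma=\log(N/\delta)/N$. There is a universal constant $C$ such that, with probability at least $1-\delta$ over these $N$ items:
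\begin{enumerate}
\item[(a)] The mean squared error of $h\circ f$ exceeds that of $f$ by at most $C\sqrt{\gamma}$.
\item[(b)] For every $m$, every $\kappa>0$ and every problem, the choice $\rho_0=\kappa+C\sqrt{m\gamma\log N}$ and $s=1$ gives $\bbP(V)\leq(3+2\kappa)e^{-\kappa^2/2}$.
\end{enumerate}
\end{theorem}

Here $N$ counts scalar items. For fixed $\delta$, the radius is bounded independently of $m$ once $N$ is of order $m\log^2m$, which amounts to $O(\log^2m)$ past observations of the vector $\bm{y}$. For comparison, merely estimating a common mean from $N$ items already displaces the center by order $\sqrt{m/N}$.

\begin{proof}
Let $P$ be the law of $(f(\bm{X}),y)$ and $P_N$ the empirical law. Products of two intervals form a class of VC dimension $4$. By the relative deviation inequalities of Vapnik and Chervonenkis \cite[Theorem 5.1]{bbl}, with probability at least $1-\delta$ all such rectangles $A$ satisfy:
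\begin{equation}\label{vc}
|P(A)-P_N(A)|\leq C_0\left(\sqrt{\gamma P(A)}+\gamma\right),
\end{equation}
where $C_0$ is universal. We work on this event.

For any nondecreasing $\phi:[0,1]\to[0,1]$, we have:
\begin{equation}\label{layers}
y-\phi(f)=\int_0^1\left[\bm{1}(y>w)-\bm{1}(\phi(f)>w)\right]dw .
\end{equation}
Squaring shows that $(y-\phi(f))^2$ is an average of signed sums of four indicators of rectangles. Its means under $P$ and $P_N$ thus differ by $O(\sqrt{\gamma})$, uniformly in $\phi$. Comparing $h$ with the identity proves (a).

For (b), we use the setting of Theorem \ref{thm:independent} with $\bm{b}=\bm{r}$, $\sigma=1/2$ and $R=1$. Note that $|\bar e|\leq1$. Let $u\in(0,1]$, and let $J$ be either of the events $\{\bar e(\hat y)>u\}$ and $\{\bar e(\hat y)<-u\}$. In terms of $f(\bm{X})$, it is an interval and a union of level sets of $h$. Isotonic residuals sum to zero on each level set \cite{rwd}, so $r\bm{1}_J$ has mean zero under $P_N$. By (\ref{layers}), $r\bm{1}_J$ is an average of differences of indicators of two rectangles contained in $J$. Using (\ref{levels}) and then (\ref{vc}):
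\[
u\,P(J)\leq\left|\bbE[r\bm{1}_J]\right|\leq2C_0\left(\sqrt{\gamma P(J)}+\gamma\right).
\]
Hence $P(J)\leq C_1\gamma/u^2$ for a universal $C_1$, and:
\[
\bbE\left[\bar e(\hat y)^2\right]=\int_0^12u\,\bbP\left(|\bar e(\hat y)|>u\right)du\leq\frac1N+\int_{N^{-1/2}}^1\frac{4C_1\gamma}{u}\,du\leq C^2\gamma\log N .
\]
Let $\Delta=C\sqrt{m\gamma\log N}$. The variables $\bar e(\hat y_j)^2$ are independent and lie in $[0,1]$, and their sum has mean and variance at most $\Delta^2$. By Bernstein's inequality, $\|\bar{\bm{e}}\|_2^2\leq\Delta^2+\kappa\Delta+\kappa^2/6\leq(\Delta+\kappa/2)^2$ with probability at least $1-e^{-\kappa^2/2}$. Theorem \ref{thm:independent} with $t=\Delta+\kappa/2$ gives (b).
\end{proof}

\section{Limits of the Guarantees}\label{sec:limits}

In this section, we give three examples, all with the Euclidean norm. They show that the overconfidence term, optimality and randomization are each needed.

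\subsection{The Overconfidence Term}

\begin{proposition}\label{prop:iid}
Let the items be i.i.d.\ from a fixed bounded law with $\eta^2=\bbE[\bar e(\hat y)^2]>0$, and let $c<1$. There is a sequence of problems for which $\bbP(V)\to1$ as $m\to\infty$ whenever $\rho\leq c\,\eta\sqrt{m}$.
\end{proposition}

Together with Theorem \ref{thm:independent}, this shows that the smallest radius protecting all problems at a fixed level is $(\eta+o(1))\sqrt{m}$. In other words, the total loss $L=m\,\bbE[r^2]$ should be replaced by $m\eta^2$.

\begin{proof}
Choose deterministic vectors $\bm{w}\in\bbR^m$ whose empirical laws converge to the law of $\bar e(\hat y)$ in the $2$-Wasserstein distance. Use the problem of Proposition \ref{prop:sorting} over the rearrangements of $\bm{w}$. The optimal $\bm{x}$ is ordered like $\bar{\bm{e}}$. So $\|\bm{x}-\bar{\bm{e}}\|_2^2/m$ is the squared Wasserstein distance between their empirical laws, and tends to $0$ almost surely. By the law of large numbers and (\ref{foc}), $\bm{r}^\top\bm{x}/m\to\eta^2$, while $\|\bm{x}\|_2/\sqrt{m}\to\eta$. The constraint is violated when $\bm{r}^\top\bm{x}>\rho\|\bm{x}\|_2$, which proves the claim.
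\end{proof}

\subsection{Feasibility Is Not Enough}

The guarantees in \cite{bb} are stated for every robustly feasible decision. No guarantee of this form can improve on $\|\bm{r}\|_2$ in the following example. Place at random a fixed list of items with distinct predictions, and let the covariates be $\yh$. Then $\bm{y}$ is a function of the covariates, so its components are conditionally independent as well as exchangeable. For the constraint $\bm{y}^\top\bm{x}\leq t$, the decision $\bm{x}=\bm{r}/\|\bm{r}\|_2$, $t=\yh^\top\bm{x}+\rho$ depends only on $(\yh,\rho)$ and is robustly feasible. It is violated whenever $\rho<\|\bm{r}\|_2$.

\subsection{A Deterministic Radius Is Not Enough}

\begin{proposition}\label{prop:random}
There is a law satisfying the hypotheses of Theorem \ref{thm:independent} with $\sigma=R=1$ and $\bar{\bm{e}}=\bm{0}$ that has the following property. If $0\leq s<5^{-m}/(6\sqrt{m})$ and $\rho_0+s<\sqrt{m}/3$, then some problem has $\bbP(V)\geq1/2$.
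\end{proposition}

For this law, a fixed radius must be of order $\sqrt{m}$, whereas Theorem \ref{thm:independent} with $s=1$ gives a bounded one. Applying the construction to fewer coordinates shows that the order $\sqrt{\log(R/s)}$ of the radius in that theorem is also necessary, until it reaches $\sqrt{m}$.

\begin{proof}
For $\bm{x}\in\mathcal{K}=\{-1,1\}^m$, let $\bm{c}(\bm{x})=(5^{-j}x_j)_j$ and $\bm{w}(\bm{x})=(2-x_j)_j$. Let $\bm{\xi}$ be uniform on $\mathcal{K}$, $\yh=\bm{c}(\bm{\xi})$ and $\bm{r}=\bm{\xi}$. Each $r_j$ is centered and increasing in $\hat y_j$, so $\bar{\bm{e}}=\bm{0}$. Take:
\[
F(\bm{x})=-\sum_j2^{-j}x_j,\qquad g(\bm{y},\bm{x})=\frac{\bm{w}(\bm{x})^\top\left(\bm{c}(\bm{x})-\bm{y}\right)}{\|\bm{w}(\bm{x})\|_2}-(\rho_0+s).
\]
A decision is robustly feasible if and only if the fraction, evaluated at $\bm{y}=\yh$, is at most $\rho_0+s-\rho\in[0,s]$. In particular, $\bm{\xi}$ is feasible.

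If $F(\bm{x})<F(\bm{\xi})$, then $x_j=1$ and $\xi_j=-1$ at the first index $j$ where they differ. The numerator is then at least $2\cdot5^{-j}-6\sum_{i>j}5^{-i}\geq5^{-m}/2$, and the denominator is at most $3\sqrt{m}$. So $\bm{x}$ is infeasible, and the solution is $\bm{\xi}$. Finally:
\[
g(\bm{y},\bm{\xi})=\frac{m-2\sum_j\xi_j}{\|\bm{w}(\bm{\xi})\|_2}-(\rho_0+s),
\]
which is positive whenever $\sum_j\xi_j\leq0$.
\end{proof}

Randomization can be dropped when the uncertainty is in a linear objective and all decisions have the same dual norm. This is the case for assignments, spanning trees and monotone paths in a grid. The chosen decision then does not depend on $\rho$, so the deterministic radius $\rho_0+s$ inherits our guarantees.

\section{Conclusion}

For exchangeable or independent components, the radius of an uncertainty set around a prediction is governed by the overconfidence of the model rather than by its loss. Up to a logarithmic term, no optimization problem is more exposed to the model's errors than a sorting problem. This gives distribution-free guarantees that hold for all problems, with radii that can be far below those required for coverage.

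Our results concern exact optimal solutions and a single uncertain constraint, with problem data that do not depend on the new items. The constants favor large $m$, and we have not assessed them computationally. Approximate solutions, several constraints sharing the same parameters, and losses that are not functions of a norm, such as the cross-entropy, are left for future work.

\end{document}
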